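# Universal prediction with missing values: sharp gap bounds for stationary and regular processes

Claude

*Autonomous unpublished manuscript*

A stationary process with a finite alphabet is observed only at the times of a fixed schedule, and each observed value is to be predicted from the preceding ones. The upper limit of the mean error of Ryabko's universal measure is bounded in terms of the statistics of the gaps between observations, for two classes: 1) all stationary processes and 2) regular (Kolmogorov) processes. For every schedule there is one with the same gap statistics on which no prediction method improves either bound. Regular processes are universally predictable in the mean along the squares and along the primes. Along the zeros of almost every simple random walk, no method has a smaller worst-case error for them than blind guessing. The gap statistics do not always determine whether an individual schedule permits prediction.

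## 1. Introduction

Laplace's observer saw every sunrise. Suppose instead that he looks only on the days $0\le s_1<s_2<\dots$, and must forecast each observation from the earlier ones. For complete data, Ryabko [1] showed that a single measure $\rho$ predicts every stationary process with vanishing mean error. At the end of that paper he proposed, without analysis, to treat missing values by computing conditional probabilities under the same measure. We ask what error this rule incurs, and whether any other rule does better.

Let $A$ be an alphabet with $q\ge2$ letters. All logarithms and entropies are to the base $q$. Let $\mu$ be the law of a stationary process $(X_t)_{t\in\mathbb Z}$ with values in $A$. For a finite set $F$ we write $X_F$ for the word $(X_t)_{t\in F}$, $\mu_F$ for its law, and $H(F)$ for its entropy. The process is *regular* (a K-process) if $\bigcap_T\sigma(X_t:t\le -T)$ is trivial. An interval of length $N$ consists of $N$ consecutive integers.

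The set $S=\{s_1,s_2,\dots\}$ is called the *schedule*. We put $S_n=\{s_1,\dots,s_n\}$ and $g_n=s_{n+1}-s_n$. A *prediction method* is a probability measure $\nu$ on $A^S$, which may depend on the whole schedule. Its error is

$$r_n(\mu,\nu)=\frac1n D(\mu_{S_n}\|\nu_{S_n}),\qquad r(\mu,\nu)=\limsup_{n\to\infty}r_n(\mu,\nu),$$

where $D$ is the Kullback–Leibler divergence. By the chain rule, $r_n$ is the average of the first $n$ mean one-step errors, as in [1]. Define

$$R(S)=\inf_\nu\ \sup_{\mu\ \text{stationary}}r(\mu,\nu),\qquad R_K(S)=\inf_\nu\ \sup_{\mu\ \text{regular}}r(\mu,\nu).$$

The uniform measure, that is, blind guessing, gives $R_K(S)\le R(S)\le1$.

If $s_n=O(n)$, then $r(\mu,\rho)=0$ follows at once from [1, Theorem 1], because discarding coordinates does not increase the divergence. For sparser schedules the answer depends on how the observations are grouped. In the limit, an observation lies in a stretch of positive density, in a finite isolated group, or in an infinite stretch of zero density. We show that observations of the first kind cost nothing, and that for regular processes those of the second kind cost nothing either. The proportion of the remaining observations bounds the error of $\rho$ (Theorem 1). No method admits a better bound in terms of the gap statistics (Theorem 2).

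For independent gaps with a regularly varying tail of index $-\alpha$, $0<\alpha<1$, each fixed process is predicted along almost every schedule. Yet almost every schedule defeats every method, even on regular processes (Theorem 3).

The measure $\rho$ was introduced in [2] and is built from the codes of [3]. The growth of $H(S_n)$ is the subject of the theory of sequence entropy, founded by Kushnirenko [4]. Krug and Newton [5] related the sequence entropy of a transformation to its ordinary entropy and the gaps of $S$. In that theory the measure is known, whereas here it must be learned. Abstract criteria for the existence of universal codes and predictors appear in [6, 7]. We have not found the present question treated in the published literature.

Our lower bounds use two older ideas. Hiding a long arbitrary word in a process of small entropy is the device behind the absence of universal redundancy rates [8]. Making a process regular by running it on a random clock goes back to Ornstein [9] and Meilijson [10]. Here the hidden words must cost a fixed amount per observation at infinitely many scales, and the clock must carry almost no information along the schedule.

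Upper bounds are obtained in Sec. 2 and lower bounds in Sec. 3. Examples are collected in Sec. 4, and the two longer proofs are deferred to the Appendix.

## 2. Prediction by the Universal Measure

Recall that $\rho=\sum_k\lambda(k)\rho_k$, where $\lambda(k)>0$. The measure $\rho_k$ is the average of the Markov chains of order $k$ whose first $k$ letters are uniform, the rows of the transition matrix being independent with the Dirichlet$(\frac12,\dots,\frac12)$ law. As a prediction method, $\rho$ means the marginal of this measure on $S$.

**Proposition 1.** *Let $\mu$ be stationary, $\ell\ge1$ and $\varepsilon>0$. There is a constant $c$ such that, for every finite $F\subset\{0,1,\dots\}$ and every partition $\mathcal C$ of $F$ into sets of diameter at most $\ell$,*

$$-E_\mu\log\rho_F(X_F)\le\sum_{C\in\mathcal C}H(C)+\varepsilon|F|+c. \tag{1}$$

For the proof, see the Appendix. The point is that $c$ does not depend on the distances between the sets $C$.

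We now define the gap statistics. Put $g_i=\infty$ for $i\le0$. Let $P_n$ be the law of $(g_{i+k})_{k\in\mathbb Z}$, with $i$ uniform on $\{1,\dots,n\}$. It is a measure on the compact space $\{1,2,\dots,\infty\}^{\mathbb Z}$, whose coordinates we denote by $G_k$. The weak limit points of $(P_n)$ are the *gap laws* of $S$. They are shift invariant.

Put $\Gamma_d=G_0+\dots+G_{d-1}$. For finite $N$, the events $\{\Gamma_d\ge N\}$ and $\{G_k\ge N\}$ are both open and closed, so their probabilities converge under weak convergence. Under a gap law, $\Gamma_d/d$ almost surely has a limit in $[1,\infty]$. Call a gap sequence

- *dense* if all $G_k$ are finite and $\lim\Gamma_d/d<\infty$;
- *thin* if all $G_k$ are finite and $\lim\Gamma_d/d=\infty$;
- *isolated* if some $G_k$ is infinite.

By Poincaré recurrence, almost every isolated sequence has infinite gaps on both sides of the origin. Taking suprema over the gap laws $P$ of $S$, put

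$$\iota(S)=\sup_P P(\text{isolated}),\qquad \tau(S)=\sup_P P(\text{thin}),\qquad \sigma(S)=\sup_P P(\text{isolated or thin}).$$

**THEOREM 1.** *For every schedule and every stationary $\mu$ we have $r(\mu,\rho)\le\sigma(S)$. If $\mu$ is regular, then $r(\mu,\rho)\le\tau(S)$.*

*Proof.* Restrict $n$ to a subsequence along which $r_n(\mu,\rho)\to r(\mu,\rho)$ and $P_n\to P$. Fix $\varepsilon>0$. Suppose that $S_n$ contains disjoint blocks $C$ of consecutive observation times, of diameter bounded independently of $n$, such that

$$I\big(X_C;\ X_{S\cap[0,\min C)}\big)\le\varepsilon|C|. \tag{2}$$

The chain rule gives $H(S_n)\ge\sum_C H(C)-\varepsilon n$. Completing the blocks to a partition by singletons and applying (1), we get

$$r_n(\mu,\rho)\le 1-\frac1n\sum_C|C|+2\varepsilon+\frac cn. \tag{3}$$

Let $p=P(\text{dense})$. Choose an integer $K>1$ with $P(\lim\Gamma_d/d<K)>p-\varepsilon$. If $h$ is the entropy rate of $\mu$, then

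$$I(X_{[0,\ell]};X_{(-\infty,0)})=H([0,\ell])-(\ell+1)h=o(\ell).$$

Hence every sufficiently large $m$ satisfies

$$P(\Gamma_m\le Km)>p-\varepsilon,\qquad I(X_{[0,Km]};X_{(-\infty,0)})\le\varepsilon m.$$

Fix such an $m$. For large $n$, more than $(p-\varepsilon)n$ indices $i\le n$ satisfy $s_{i+m}-s_i\le Km$. Some residue class modulo $m$ contains at least a fraction $1/m$ of them. The corresponding blocks $\{s_i,\dots,s_{i+m-1}\}$ are disjoint and satisfy (2). Those contained in $S_n$ cover at least $(p-\varepsilon)n-m$ points. So (3) gives $r(\mu,\rho)\le1-p+3\varepsilon$, which proves the first assertion.

Now let $\mu$ be regular and $p'=P(\text{isolated})$. Choose $\ell$ such that, with probability greater than $p'-\varepsilon$, there are $a\le0\le b$ with

$$G_{a-1}=G_b=\infty,\qquad G_a+\dots+G_{b-1}\le\ell.$$

Take $m>\ell+1$ above. By regularity and reverse martingale convergence, there is $T>Km$ with $I(X_{[0,\ell]};X_{(-\infty,-T]})\le\varepsilon$.

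For large $n$, more than $(p'-\varepsilon)n$ points of $S_n$ lie in groups of diameter at most $\ell$ flanked by gaps of size at least $T$. These groups, intersected with $S_n$, are disjoint and satisfy (2). They do not meet the earlier blocks, each of which has more than $\ell+1$ points and no internal gap as large as $T$. Using both families in (3) gives $r(\mu,\rho)\le1-p-p'+4\varepsilon$. ∎

## 3. Lower Bounds for Arbitrary Prediction Methods

All the lower bounds come from one construction. It applies to a sequence of sets, each of which is much more crowded at some scale than all the later ones.

**Proposition 2.** *Let $F_j$ be sets of $m_j\ge1$ integers, and let $N_j,d_j$ be positive integers, $j\ge1$, such that*

*(a) $F_j$ can be covered by $o(m_j/d_j)$ intervals of length $N_j$;*

*(b) for $i<j$, every interval of length $N_i$ contains at most $d_i$ points of $F_j$.*

*Then for any distributions $\nu_j$ on $A^{F_j}$ and any $\varepsilon>0$ there is a stationary ergodic $\mu$ with*

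$$\limsup_{j\to\infty}\frac1{m_j}D(\mu_{F_j}\|\nu_j)\ge1-\varepsilon.$$

*The measure $\mu$ can be chosen regular if, in addition,*

*(c) for each $\delta>0$ there is $T$ such that every $F_j$ has at most $\delta m_j$ gaps exceeding $T$.*

This is also proved in the Appendix. In terms of gap laws it takes the following form.

**Proposition 3.** *Let $P_n\to P$ along an infinite set $\mathcal N$, and let $E$ be an event. Suppose that there are positive integers $N(n),d(n)$ such that, as $n\to\infty$ in $\mathcal N$, the set $S_n$ can be covered by $o(n/d(n))$ intervals of length $N(n)$, and*

$$P\big(E\cap\{\Gamma_{d(n)}<N(n)\}\big)\to0. \tag{4}$$

*Then $R(S)\ge P(E)$, even if only ergodic processes are admitted. If all $G_k$ are finite on $E$, then $R_K(S)\ge P(E)$.*

*Proof.* We may assume $P(E)>0$. Fix $0<2\varepsilon<P(E)$, and shrink $\mathcal N$ until the probabilities in (4) have sum less than $\varepsilon$. If all $G_k$ are finite on $E$, choose finite $B_i$ with $\sum_iP(E\cap\{\Gamma_i>B_i\})<\varepsilon$. Otherwise put $B_i=\infty$.

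We choose $n_1<n_2<\dots$ in $\mathcal N$ inductively, writing $N_i=N(n_i)$ and $d_i=d(n_i)$. The event

$$\{\Gamma_{d_i}\ge N_i\text{ and }\Gamma_i\le B_i\text{ for all }i<j\}$$

is open and closed, and has probability greater than $P(E)-2\varepsilon$. So $n_j$ can be chosen such that

$$F_j=\{s_a:\ a\le n_j,\ \ s_{a+d_i}-s_a\ge N_i\text{ and }s_{a+i}-s_a\le B_i\text{ for all }i<j\}$$

has more than $(P(E)-2\varepsilon)n_j$ points.

Condition (a) is inherited from $S_{n_j}$. Condition (b) follows by considering the first point of $F_j$ in the interval. If $B_i$ is finite and $j>i$, a gap of $F_j$ exceeding $B_i$ skips at least $i$ points of $S_{n_j}$, so there are at most $n_j/i$ such gaps. This gives (c), since the finitely many $j\le i$ are handled by enlarging $T$.

Given a method $\nu$, apply Proposition 2 to its marginals $\nu_{F_j}$. Discarding coordinates does not increase the divergence, so $r(\mu,\nu)\ge(1-\varepsilon)(P(E)-2\varepsilon)$. ∎

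**THEOREM 2.** *Let $S$ be any schedule.*

*1) $\iota(S)\le R(S)\le\sigma(S)$.*

*2) There is a sequence $\Lambda_n\to\infty$ with the following property. Let $u_n\to\infty$ be nondecreasing positive integers with $u_n\le\Lambda_n$ for large $n$, and let $S'$ be a schedule with gaps $\min(g_n,u_n)$. Then $S'$ has the same gap laws as $S$, and*

$$R(S')=\sigma(S),\qquad R_K(S')=\tau(S).$$

*On $S'$ the measure $\rho$ attains both values.*

Thus the gap laws of a schedule guarantee universal prediction of stationary processes exactly when $\sigma=0$. They guarantee universal prediction of regular processes exactly when $\tau=0$.

*Proof.* The upper bounds come from Theorem 1. Throughout, $d(n)=\lfloor\sqrt n\rfloor$.

1) Apply Proposition 3 to any gap law, with $E=\{\text{isolated}\}$ and $N(n)=s_n+1$. One interval covers $S_n$, and almost surely on $E$ we have $\Gamma_d=\infty$ for all large $d$.

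2) Since $|1/g_n-1/\min(g_n,u_n)|\le1/u_n\to0$, the measures $P_n$ of the two schedules have the same limits along any subsequence.

Let $P$ be a gap law. Almost surely on the non-dense sequences, $\Gamma_d/d\to\infty$. Hence there are positive integers $b_P(n)\to\infty$ such that (4) holds with $N(n)=d(n)b_P(n)$, both for $E=\{\text{isolated or thin}\}$ and for $E=\{\text{thin}\}$.

Choose countably many gap laws approaching the suprema $\sigma(S)$ and $\tau(S)$. Take $\Lambda_n\to\infty$ with $\Lambda_n=o(b_P(n))$ for each of them. For these $P$, the set $S'_n$ is covered by at most

$$nu_n/N(n)+1=o(n/d(n))$$

intervals of length $N(n)$. Proposition 3, applied to $S'$, gives both lower bounds. ∎

We next draw the schedule at random, independently of the process.

**THEOREM 3.** *Let $s_1=0$, and let the gaps be independent identically distributed positive integers.*

*1) For every stationary $\mu$, almost every schedule satisfies $r(\mu,\rho)=0$.*

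*2) If $Eg_1<\infty$, almost every schedule satisfies $r(\mu,\rho)=0$ for all stationary $\mu$ simultaneously.*

*3) If $\Pr(g_1>x)$ is regularly varying with index $-\alpha$, $0<\alpha<1$, then almost every schedule satisfies $R(S)=R_K(S)=1$.*

*Proof.* Almost surely $P_n$ converges to the product law $P$. In case 2) this gives $\sigma(S)=0$, and Theorem 1 applies.

For 1), Kingman's subadditive ergodic theorem [11] gives $H(S_n)/n\to\inf_m EH(S_m)/m$ almost surely. Cut $S_n$ into blocks of $m$ consecutive points. Break the incomplete block, and the blocks of diameter greater than $\ell$, into singletons. By (1) and the law of large numbers, almost surely

$$\limsup_n\Big(-\frac1nE_\mu\log\rho_{S_n}(X_{S_n})\Big)\le\frac{EH(S_m)}m+P(\Gamma_m>\ell).$$

Let $\ell\to\infty$, and then take the infimum over $m$.

For 3), there is a regularly varying sequence $b_n$ of index $1/\alpha$ such that $\Gamma_n/b_n$ converges in law to a positive stable variable [12]. The limit has no atom at $0$ and gives positive mass to every interval $(0,x)$. So the event $\{\liminf s_n/b_n\le x\}$ has positive probability for each $x>0$. By the zero-one law, $\liminf s_n/b_n=0$ almost surely.

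Fix such a schedule and a set $\mathcal N$ along which $s_n/b_n\to0$, and put $N(n)=s_n+1$. For each $\delta>0$ we have $b_{\lfloor\delta n\rfloor}/b_n\to\delta^{1/\alpha}$. A diagonal choice therefore gives $d(n)\to\infty$ with $d(n)=o(n)$ and $N(n)/b_{d(n)}\to0$ along $\mathcal N$. Then $P(\Gamma_{d(n)}<N(n))\to0$. Apply Proposition 3 to the event that all gaps are finite. ∎

## 4. Discussion and Examples

The bounds of Theorem 1 need not be attained on every individual schedule. If the beginning of the schedule is repeated throughout its continuation, prediction may be possible even when almost all gap sequences are thin.

**Proposition 4.** *Let the positive integers $a_k$ satisfy $a_k>a_0+\dots+a_{k-1}$, and let $S$ be the set of sums of finite subsets of $\{a_0,a_1,\dots\}$. Then $r(\mu,\rho)=0$ for every stationary $\mu$.*

*Proof.* The schedule is a succession of translates of $S_{2^k}$. Hence $h_k=2^{-k}H(S_{2^k})$ decreases to a limit $h$. Let $2^k\le n\le2^K<2n$. The set $S_{2^K}\setminus S_n$ is covered by at most $(2^K-n)2^{-k}+1$ translates of $S_{2^k}$. Therefore

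$$H(S_n)\ge2^Kh-(2^K-n+2^k)h_k\ge nh_k-2n(h_k-h)-2^k.$$

By (1), $-E_\mu\log\rho_{S_n}(X_{S_n})\le nh_k+2^k+\varepsilon n+c$. Thus $r(\mu,\rho)\le2(h_k-h)+\varepsilon$ for all $k$ and $\varepsilon$. ∎

Take $a_k=3^k$, so that $S$ consists of the integers with ternary digits $0$ and $1$. Then $g_i=(3^v+1)/2$, where $2^v$ is the largest power of two dividing $i$. Large gaps have small frequency, but any $2^v$ consecutive gaps have sum at least $3^v/2$. Hence $\tau(S)=1$, although $R(S)=0$. The cap in Theorem 2 affects only a set of gaps of zero density, and only shortens them. Nevertheless it raises both $R$ and $R_K$ from $0$ to $1$.

Table 1 lists further examples. For the primes we use Brun's bound: for fixed $h\geq 1$, only $O(x/\ln^2x)$ primes $p\le x$ have $p+h$ prime [13]. So their only gap law has all gaps infinite. The zeros of the simple random walk on $\mathbb Z$ correspond to $\alpha=1/2$ in Theorem 3.

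TABLE 1. Minimax errors, all attained by $\rho$

| Schedule | $\iota$ | $\tau$ | $R$ | $R_K$ |
|---|---|---|---|---|
| $s_n=O(n)$ | 0 | 0 | 0 | 0 |
| $\bigcup_k[2^k,2^k+k)$ | 0 | 0 | 0 | 0 |
| primes; squares; powers of two | 1 | 0 | 1 | 0 |
| zeros of the simple random walk (almost surely) | 0 | 1 | 1 | 1 |
| ternary digits 0 and 1 | 0 | 1 | 0 | 0 |
| the same, capped as in Theorem 2 | 0 | 1 | 1 | 1 |

Every value $x\in[0,1]$ of $R$ occurs. For $k=1,2,\dots$, take $\lfloor xk\rfloor$ gaps equal to $k$, followed by $k-\lfloor xk\rfloor$ gaps equal to $1$. Then $\iota=\sigma=x$.

Our results concern the upper limit of the mean error, so the lower bounds assert failure at infinitely many sample sizes, not at all of them. We have no general formula for $R(S)$ when $\iota(S)<\sigma(S)$. In particular, the case of independent gaps with $\Pr(g_1>x)\sim1/x$ remains open.

## APPENDIX

**Proof of Proposition 1.** We approximate $\mu$ by a hidden Markov measure $\eta$, and then $\eta$ by Markov chains, uniformly in $F$.

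*The measure $\eta$.* Fix $0<\delta<1/2$ and put $L=\lceil1/\delta\rceil$. For $u\in A^L$ let $\tilde\mu(u)=(1-\delta)\mu(u)+\delta q^{-L}$. On the states $(u,i)\in A^L\times\{1,\dots,L\}$ put $p_0(u,i)=\tilde\mu(u)/L$.

With probability $\delta$ the hidden chain jumps to a fresh state drawn from $p_0$. Otherwise it moves from $(u,i)$ to $(u,i+1)$ if $i<L$, and from $(u,L)$ to $(u',1)$, where $u'$ is a fresh word drawn from $\tilde\mu$. The law $p_0$ is stationary. Let $\eta$ be the law of the stationary output $u_i$.

A jump restores the law $p_0$. Hence, if $b=\min B>t$,

$$\eta(x_B\mid x_0\dots x_t)\ge\big(1-(1-\delta)^{b-t}\big)\eta(x_B). \tag{A.1}$$

We also need the standard forgetting property [14]:

$$\gamma_k:=\sup_{a\in A,\ u\in A^k,\ v\in A^*}\big|\log\eta(a\mid vu)-\log\eta(a\mid u)\big|\to0. \tag{A.2}$$

To see it, note that each transition probability into a state $z$ lies between $\delta p_0(z)$ and $p_0(z)/\min p_0$. Conditionally on an output word, the states therefore form a Markov chain each of whose kernels dominates $\delta\min p_0$ times a probability measure. Such a chain forgets its initial state at a uniform geometric rate. By (A.1) the probabilities in (A.2) are bounded away from zero, and (A.2) follows.

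Next we show that, for $B\subset F$,

$$-E_\mu\log\eta(X_B)\le\sum_{C\in\mathcal C}H(C\cap B)+\big(2\ell\delta-\log(1-\delta)\big)|B|. \tag{A.3}$$

Condition the hidden chain on its counters $i$ and on the times at which fresh words are drawn. These times cut the axis into intervals $J$ with independent outputs. By stationarity of $\mu$, the conditional probability of $x_{B\cap J}$ is at least $(1-\delta)\mu(x_{B\cap J})$. Jensen's inequality bounds the left side of (A.3) by

$$E\sum_JH(B\cap J)-|B|\log(1-\delta).$$

A fresh word is drawn at a given time with probability at most $2\delta$, so each $C$ is cut with probability at most $2\ell\delta$. In the bound $\sum_JH(B\cap J)\le\sum_C\sum_JH(C\cap B\cap J)$, an uncut $C$ contributes $H(C\cap B)$ and a cut one at most $|C\cap B|$. This proves (A.3).

*Markov approximation.* Fix integers $T>\ell$, $m$ and $k$. Let $\mathcal U$ be the set of chains $\pi$ of order $k$, with uniform initial word, for which $|\log\pi(a\mid u)-\log\eta(a\mid u)|<1/k$ for all $a\in A$ and $u\in A^k$. This set has positive Dirichlet measure. Put $\beta=\gamma_k+1/k$. From time $k$ on, each one-step conditional probability of $\pi\in\mathcal U$ is at least $q^{-\beta}$ times that of $\eta$.

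Set aside the points of $F$ below $k+T$. The $\pi$-probability of the letters at these points is bounded below uniformly on $\mathcal U$. Cut the rest of $F$ into consecutive pieces $B$, at every gap of size at least $T$ and after every $m$-th point.

For a piece with first point $b$, let $t$ be the larger of $b-T$ and the preceding point of $F$, if there is one. Then $t\ge k$ and $\max B-t\le mT$. Summing over the unobserved letters and using (A.1), we obtain for every $x_0\dots x_t$

$$\pi(x_B\mid x_0\dots x_t)\ge q^{-mT\beta}\big(1-(1-\delta)^{b-t}\big)\eta(x_B).$$

Here $b-t=T$, except for at most $|F|/m+1$ pieces, for which $b-t\ge1$. Multiplying over the pieces and integrating over $\mathcal U$ gives

$$-\log\rho_F(x_F)\le-\sum_B\log\eta(x_B)+\Big(mT\beta-\log\big(1-(1-\delta)^T\big)+\frac1m\log\frac1\delta\Big)|F|+c,$$

with $c$ independent of $F$ and $x_F$.

A cut at a gap of size at least $T$ splits no $C\in\mathcal C$. Each of the other cuts splits sets containing at most $2\ell$ points in all. So

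$$\sum_B\sum_CH(C\cap B)\le\sum_CH(C)+2\ell|F|/m.$$

Take expectations and use (A.3). Choosing $\delta$ small, and then $T$, $m$, $k$ large in this order, gives (1). ∎

The next lemma provides a clock that makes any ergodic process regular, however small the rates $\delta_k$ are.

**Lemma.** *Let $Z$ be a stationary ergodic process with values in $A$. Let $\xi_1,\xi_2,\dots$ be stationary symmetric Markov chains on $\{0,1\}$, independent of each other and of $Z$. Suppose that $\xi_k$ flips at each step with probability $\delta_k\in(0,1/2)$, where $\sum_k\delta_k<\infty$. Put*

$$y(t)=t+\sum_k\big(\xi_k(t)-\xi_k(0)\big). \tag{A.4}$$

*Then $X_t=Z_{y(t)}$ is stationary and regular.*

*Proof.* Almost surely each sum has finitely many nonzero terms. The clock has stationary increments, and $Z$ shifted by any function of the chains has the law of $Z$ and is independent of the chains. Hence $X$ is stationary.

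Let $f$ be a function of $X_{[-m,m]}$ with $|f|\le1$, and fix integers $I<J$. Put $Z'_t=Z_{t-\xi_1(0)-\dots-\xi_J(0)}$, and let $\mathcal G$ be generated by $Z'$ and the chains $\xi_k$ with $k>J$. The letter $X_t$ is determined by $\mathcal G$ and $(\xi_1(t),\dots,\xi_J(t))$. The latter is a finite irreducible aperiodic chain independent of $\mathcal G$. So the remote past $\mathcal T=\bigcap_T\sigma(X_t:t\le-T)$ is contained in $\mathcal G$ modulo null sets.

Let $b=\xi_{I+1}(0)+\dots+\xi_J(0)$, and let $f'$ be the value of $f$ on the word

$$\big(Z'_{t+\xi_1(t)+\dots+\xi_I(t)+b}\big)_{|t|\le m}.$$

Then $f'=f$ unless some $\xi_k$ with $k>I$ flips in $[-m,m]$. Thus $E|f-f'|\le4m\sum_{k>I}\delta_k$. Since $b$ is binomial,

$$E(f'\mid\mathcal G)=\Big(\Big(\frac{1+\Theta}2\Big)^{J-I}g\Big)(Z'),$$

where $\Theta$ is the shift operator and $g$ is a bounded function not depending on $J$. By the spectral theorem and ergodicity, the $L^2$ distance from this expression to the constant $Eg(Z)$ tends to zero as $J\to\infty$.

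Therefore $E(f\mid\mathcal T)$ lies within $4m\sum_{k>I}\delta_k$ of a constant in $L^1$. Letting $I\to\infty$ shows that it is constant. As $f$ and $m$ are arbitrary, $\mathcal T$ is trivial. ∎

**Proof of Proposition 2.** Identify $A$ with $\mathbb Z/q\mathbb Z$. The process will be a sum of entries read from fixed tables $w_1,w_2,\dots$. On $F_j$, almost $m_j$ different entries of $w_j$ are read, which is costly for a predictor who does not know the table. For one who knows the tables, the word has small entropy.

Fix $0<\varepsilon<1/2$. We prove the bound $1-7\varepsilon$, which suffices. Replace $\nu_j$ by its average with the uniform distribution. This increases any divergence from $\nu_j$ by at most $1$, and ensures $-\log\nu_j\le m_j+1$.

*Parameters.* Let $c_j$ be the number of intervals in (a). Since $c_j\ge\max(1,m_j/N_j)$, both $m_j/d_j$ and $N_j$ tend to infinity. Let $L_j$ be the largest power of two not exceeding $N_j/2$, and put

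$$L_0=1,\qquad M_j=\lceil2^jd_j/\varepsilon\rceil,\qquad Q_j=m_j^2.$$

The hypotheses persist under passage to a subsequence. Selecting it term by term, with $M_j$ referring to the new numbering, we may assume that the $L_j$ increase and that

$$10\,c_jM_1\cdots M_j\le\varepsilon m_j,\qquad \log\Big(L_{j-1}m_j\prod_{i\le j}m_j(M_i+Q_i)\Big)\le\varepsilon m_j. \tag{A.5}$$

*The clock.* If (c) is not assumed, put $y(t)=t$. Otherwise use (A.4), with the rates chosen as follows.

Across a gap $g$, the increment of $\xi_k$ lies in $\{0,\pm1\}$ and is nonzero with probability at most $\min(1,\delta_kg)$. Its entropy is therefore at most $3\sqrt{\min(1,\delta_kg)}$. By (c), the sum of this quantity over the gaps of $F_j$, divided by $m_j$, tends to zero with $\delta_k$, uniformly in $j$. So we can choose the rates with $\sum_k\delta_k\le\varepsilon$ and

$$H(\Delta_j)\le\varepsilon m_j\quad\text{for all }j, \tag{A.6}$$

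where $\Delta_j$ is the vector of increments of $y$ across the gaps of $F_j$.

The mean number of flips per step is at most $\varepsilon$. The maximal ergodic inequality gives, for each $s$,

$$\Pr\big\{y(s')-y(s)\ge(s'-s)/2\text{ for all }s'>s\big\}\ge1-2\varepsilon. \tag{A.7}$$

Also, the image under $y$ of an interval of length $N_j$ has mean diameter at most $2N_j<8L_j$. All these properties hold trivially for $y(t)=t$.

*Labels.* Let $U$ be a Haar distributed 2-adic integer. The grids $U+L_j\mathbb Z$ cut $\mathbb Z$ into nested windows of length $L_j$. Let $a_j(t)$ be the left endpoint of the window of level $j$ containing $t$, so that $a_0(t)=t$.

Let $\theta_j,\alpha_j$ be uniform on $[0,1)$, with $y$, $U$ and all these variables independent. With braces denoting the fractional part, put

$$\varphi_j(t)=\{\theta_j+\alpha_ja_{j-1}(t)\},\qquad h_j(t)=\lfloor M_j\varphi_j(t)\rfloor,\qquad f_j(t)=\lfloor Q_j\varphi_j(t)\rfloor.$$

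The *label* of $t$ at level $j$ is

$$\ell_j(t)=\big(h_1(t),\dots,h_{j-1}(t),f_j(t)\big).$$

Let $D_j$ be the number of different labels $\ell_j(y(s))$, $s\in F_j$.

To estimate $D_j$, condition on $y$ and $U$, and take $s\in F_j$ for which the event in (A.7) holds. For $s'>s$ in $F_j$, let $i\ge1$ be the first level at which $y(s)$ and $y(s')$ share a window, with $i=\infty$ if there is none. For every finite $k\le i$, the values of $\varphi_k$ at these two points are independent and uniform.

- If $i<j$, their labels at level $j$ coincide with probability at most $1/M_i$. In this case $s'-s<2L_i\le N_i$, so by (b) there are at most $d_i$ such $s'$.
- If $i\ge j$, their labels coincide with probability at most $1/Q_j$.

Thus $s$ shares its label with a later point with probability at most $\sum_i d_i/M_i+m_j/Q_j\le\varepsilon+1/m_j$. Counting last occurrences of labels gives

$$ED_j\ge(1-3\varepsilon)m_j-1.$$

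Since $D_j\le m_j$, Fatou's lemma allows us to fix the numbers $\alpha_1,\alpha_2,\dots$ so that

$$\limsup_j ED_j/m_j\ge1-3\varepsilon, \tag{A.8}$$

where the expectation is now over $y$, $U$ and $\theta=(\theta_j)$.

*The tables.* For functions $w_j$ from the labels of level $j$ to $A$, put

$$Z^{(J)}_t=\sum_{j\le J}w_j(\ell_j(t)).$$

This process is stationary, because replacing $(U,(\theta_j))$ by $(U-1,(\theta_j+\alpha_j))$ preserves the joint law and turns $\varphi_j(t)$ into $\varphi_j(t+1)$. Write $W_j^{(J)}$ for the word $(Z^{(J)}_{y(s)})_{s\in F_j}$.

Given $U$ and $\theta$, for $J\ge j$ the difference $Z^{(J)}_t-Z^{(j)}_t$ depends on $t$ only through

$$e_j(t)=\big(h_1(t),\dots,h_j(t),a_j(t)\big).$$

Let $V_j\subset A^{F_j}$ be the group of words that are functions of $e_j(y(s))$. It depends on $y,U,\theta$ but not on the tables, and

$$W_j^{(J)}\in W_j^{(j)}+V_j\qquad(J\ge j). \tag{A.9}$$

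The set $y(F_j)$ meets on average at most $10c_j$ windows of level $j$. By (A.5),

$$E\log|V_j|\le\varepsilon m_j. \tag{A.10}$$

Suppose $w_1,\dots,w_{j-1}$ have been fixed, and draw $w_j$ uniformly at random. Given $y,U,\theta$, the word $W_j^{(j)}$ is uniform on a set of $q^{D_j}$ words. So the mean of $\nu_j(W_j^{(j)}+V_j)$ over $w_j$ is at most $|V_j|q^{-D_j}$. By Jensen's inequality and (A.10), we can fix $w_j$ so that

$$-E\log\nu_j(W_j^{(j)}+V_j)\ge ED_j-\varepsilon m_j.$$

By (A.9), whatever the later tables are,

$$-E\log\nu_j(W_j^{(J)})\ge ED_j-\varepsilon m_j\qquad(J\ge j). \tag{A.11}$$

*The entropy.* Fix $y$ and count the possible pairs $(W_j^{(j)},V_j)$.

There are $L_{j-1}$ values of $U\bmod L_{j-1}$. Given this value, as $\theta_i$ goes round the circle ($i\le j$), the pair $(h_i,f_i)$ at each point changes at most $M_i+Q_i$ times. So its restriction to $y(F_j)$ takes at most $m_j(M_i+Q_i)$ values. Finally, the grid of level $j$ partitions $y(F_j)$ in at most $m_j$ ways, since a grid point passes each point of $y(F_j)$ once as $U\bmod L_j$ runs through a period.

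These data determine the pair. By (A.5) there are at most $q^{\varepsilon m_j}$ pairs. Together with (A.9) and (A.10), this gives

$$H(W_j^{(J)}\mid y)\le2\varepsilon m_j\qquad(J\ge j). \tag{A.12}$$

*The limit.* Let $Z$, independent of $y$, have as its law a weak limit point of the laws of $Z^{(J)}$. It is stationary. Put $X_t=Z_{y(t)}$. By bounded convergence with respect to $y$, inequalities (A.11) and (A.12) hold with $X_{F_j}$ in place of $W_j^{(J)}$.

Since $Z$ is stationary, the law of $X_{F_j}$ given $y$ depends only on $\Delta_j$. Hence, by (A.6),

$$H(X_{F_j})\le H(\Delta_j)+H(X_{F_j}\mid y)\le3\varepsilon m_j.$$

The law $\mu$ of $X$ therefore satisfies $D(\mu_{F_j}\|\nu_j)\ge ED_j-4\varepsilon m_j$. By (A.8),

$$\limsup_j\frac1{m_j}D(\mu_{F_j}\|\nu_j)\ge1-7\varepsilon. \tag{A.13}$$

Finally, decompose $Z$ into ergodic components. The normalized divergences in (A.13) are convex functions of the law of $Z$ and are bounded by $2$. By Fatou's lemma, (A.13) remains true when $Z$ is replaced by some ergodic component. The resulting process $X$ is ergodic when $y(t)=t$. Under (c) it is regular by the Lemma. ∎

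## LITERATURE CITED

1. B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Probl. Peredachi Inf.*, 24, No. 2, 3–14 (1988).
2. B. Ya. Ryabko, "Twice-universal coding," *Probl. Peredachi Inf.*, 20, No. 3, 24–28 (1984).
3. R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, 27, No. 2, 199–207 (1981).
4. A. G. Kushnirenko, "On metric invariants of entropy type," *Russian Math. Surveys*, 22, No. 5, 53–61 (1967).
5. E. Krug and D. Newton, "On sequence entropy of automorphisms of a Lebesgue space," *Z. Wahrsch. Verw. Gebiete*, 24, 211–214 (1972).
6. J. C. Kieffer, "A unified approach to weak universal source coding," *IEEE Trans. Inf. Theory*, 24, No. 6, 674–682 (1978).
7. D. Ryabko, "On finding predictors for arbitrary families of processes," *J. Mach. Learn. Res.*, 11, 581–602 (2010).
8. P. C. Shields, "Universal redundancy rates do not exist," *IEEE Trans. Inf. Theory*, 39, No. 2, 520–524 (1993).
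9. D. S. Ornstein, "An example of a Kolmogorov automorphism that is not a Bernoulli shift," *Adv. Math.*, 10, 49–62 (1973).
10. I. Meilijson, "Mixing properties of a class of skew-products," *Israel J. Math.*, 19, 266–270 (1974).
11. J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. B*, 30, 499–510 (1968).
12. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. 2, 2nd ed., Wiley, New York (1971), Chapter XIII.
13. H. Halberstam and H.-E. Richert, *Sieve Methods*, Academic Press, London (1974).
14. L. E. Baum and T. Petrie, "Statistical inference for probabilistic functions of finite state Markov chains," *Ann. Math. Statist.*, 37, 1554–1563 (1966).
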